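# Complete Local Decimation of Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decimation exchanges a small part of a Boltzmann machine for another without changing the distribution of the remaining nodes. We show that one decimation rule of bounded size, with five terminals and used in both directions, generates all exact transformations: any two Boltzmann machines with the same visible distribution are connected by it. The graphs are arbitrary, and all weights remain real and finite. In particular, every Boltzmann machine can be decimated, with a number of steps that is linear in the number of nodes for bounded treewidth. The number five is optimal: rules with four terminals do not generate all exact transformations, even if their size is unrestricted. We also show that the star-triangle rule, used in both directions and with cancelling edges, cannot decimate the graph $K_{4,4}$.

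## 1 Introduction

Decimation is one of the oldest exact methods for spin systems (Onsager 1944; Fisher 1959). It was brought to Boltzmann machines by (Saul and Jordan 1994). (Rüger 1997) added the star-triangle transformation, proved that a node with more than three neighbours cannot in general be replaced by edges, and called a machine decimatable if the available rules reduce it to the bias node.

This settles which rules turn one node into edges. A wider question lies behind it: which exact transformations of Boltzmann machines exist at all, and can they be composed of small ones? There is no evident reason why they should. Two large networks may have the same visible distribution because of an identity between exponentially long sums, without resembling each other anywhere.

In the plane, such questions have classical answers. Electrical networks in a disc with the same boundary response are connected by star-triangle transformations and simple reductions (Colin de Verdière, Gitler, and Vertigan 1996; Curtis, Ingerman, and Morrow 1998). The corresponding theory of planar ferromagnetic Ising networks is due to (Galashin and Pylyavskyy 2020). For general graphs, high-order decimation removes any node at the price of many-body interactions (Farguell, Mazzanti, and Gómez-Ramírez 2008), and these can be traded for new hidden nodes (Yoshioka, Akagi, and Katsura 2019). Such a step involves all neighbours of a node at once, so the rules have unbounded size.

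Complete finite systems of rules are known for richer languages, namely for quantum diagrams (Jeandel, Perdrix, and Vilmart 2018; Backens and Kissinger 2019) and for probabilistic Boolean circuits (Piedeleu, Torres-Ruiz, Silva, and Zanasi 2025). These are the closest precedents of our result, and we borrow from them the use of tables and multiplexers as normal forms. Their derivations, however, rest on deterministic gates. A Boltzmann machine has no such gates, since every activation has positive probability, and imitating them by large weights destroys exactness.

Section 3 describes a rule with five terminals, where the bias node is counted as a terminal. Section 4 proves that this rule is complete: *two Boltzmann machines have the same visible distribution if and only if the rule and its inverse lead from one to the other.* The principal idea is to detect patterns with noisy chains of nodes and to cancel the noise exactly at the end of each chain. Linear cancellation of known noise is familiar from randomised response (Warner 1965) and quantum error mitigation (Temme, Bravyi, and Gambetta 2017). We show that such chains can be merged, branched, and summed over by local steps that preserve positivity.

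Section 5 proves that four terminals are not enough, and that the star-triangle rule fails even for the computation of partition sums. Both proofs use invariants obtained by deforming several independent copies of a machine.

## 2 Local Rules

A Boltzmann machine consists of a finite set $N$ of nodes, a set $V\subset N$ of visible nodes that includes the bias node $0$, and real effective weights $v_{ij}$ on the unordered pairs of nodes. Its edges are the pairs with nonzero weight. The nodes outside $V$ are hidden, and their names are immaterial. The *marginal* of the machine is

$$M(s_V)=\sum_{s_{N\setminus V}}\exp\Big(\sum_{\{i,j\}}v_{ij}s_is_j\Big),\qquad s\in\{-1,1\}^N. \tag{1}$$

Setting $s_0=1$ and normalising gives the visible distribution. Two machines with the same $V$ and the same visible distribution are *equivalent*. Since $M(-s_V)=M(s_V)$, this means that their marginals are proportional.

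A machine with $V=\{0\}$ is *closed*; its marginal is the partition sum $Z$. Clamping the visible nodes of any machine produces a closed one. The *trivial machine* consists of the bias node alone.

**Definition 2.1 (local rule).** A *gadget* consists of a set $T$ of terminals, a set of inner nodes, and weights between all these nodes. Its marginal is the sum (1) over the inner nodes. A *$k$-terminal rule* is a pair of gadgets with the same terminals, $|T|\le k$, and proportional marginals.

To apply a rule, write the weight vector of a machine as the sum of one of the two gadgets and a remainder, and exchange this gadget for the other. The inner nodes must be hidden and must not occur in the remainder. Any node, including the bias node, may be a terminal. $\square$

Applying a rule gives an equivalent machine. All rules are reversible. The remainder may contain edges between terminals, so the addition of parallel weights is built in, and so is the insertion of a cancelling pair $v,-v$ between any two nodes.

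In the *star-triangle rule* there are at most three terminals, one gadget has a single inner node, and the other has none. This comprises all rules of (Rüger 1997, Theorem 4.1).

## 3 The Five-Terminal Rule

The new rule is most easily written with interactions of order up to four. These are abbreviations for small pairwise networks, as Lemma 3.2 shows. In this section and the next, we put $s_0=1$ and denote a node and its activation by the same letter. A *factor* is a strictly positive function of at most four non-bias nodes.

**Definition 3.1 (step).** A *quartic machine* is a product $W$ of factors on visible and hidden nodes. Thus $\log W$ is a multilinear polynomial of degree at most four. The *neighbours* of a node $y$ are the non-bias nodes that share a monomial with it.

If $y$ is hidden and has at most four neighbours $u$, then $W=e^{yh(u)}W_0$ with $W_0$ independent of $y$. *Removing* $y$ is the replacement

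$$e^{yh(u)}\,W_0\ \longrightarrow\ 2\cosh(h(u))\,W_0 . \tag{2}$$

A *step* is a removal or its inverse. $\square$

The right-hand side of (2) is again a quartic machine, and the sum over all hidden nodes is unchanged. To see that $y$ can be removed, it suffices to exhibit a factorisation in which the factors containing $y$ involve at most four other nodes.

To return to pairwise weights, join one inner node to four terminals with weight $v$. The logarithm of the marginal is an even function, and so consists of a constant, pair terms, and a term $Js_1s_2s_3s_4$. Averaging against $s_1s_2s_3s_4$ gives

$$J=\tfrac18\log\big(\cosh(4v)/\cosh^4(2v)\big).$$

This is continuous in $v$, vanishes at $0$, and tends to $-\infty$ as $v\to\infty$. Reversing the sign of one weight reverses the sign of $J$, and edges between the terminals cancel the pair terms. Hence, for every real $J$, some gadget with one inner node has a marginal proportional to $\exp(Js_1s_2s_3s_4)$.

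A *pairwise form* of $W$ is a Boltzmann machine obtained as follows. Multiply the odd monomials of $\log W$ by $s_0$, drop the constant, and replace every nonzero monomial of degree four by such a gadget. An ordinary Boltzmann machine is its own unique pairwise form.

**Lemma 3.2 (five-terminal rule).** *If $W$ and $W'$ differ by a step, then a five-terminal rule turns any pairwise form of $W$ into a pairwise form of $W'$. One of its gadgets has at most 16 inner nodes, and the other at most 5.* $\square$

*Proof.* Let $y$ be the node that is removed or inserted, and let $T$ consist of its neighbours and the bias node. On the side that contains $y$, form a gadget from $y$ and everything that represents monomials in $T\cup\{y\}$. It has at most $1+\binom64=16$ inner nodes and contains all their edges. On the other side, take everything that represents monomials in $T$, with at most $\binom54=5$ inner nodes.

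All other monomials agree. By (2), the marginals of the two gadgets are proportional for $s_0=1$, and they are so for $s_0=-1$ by symmetry. ∎

We call this transformation *the five-terminal rule*. Like the star-triangle rule, it is a single formula of bounded size with real parameters.

## 4 Completeness of Decimation

For products $A$ and $B$ of factors, we write $A\sim B$ if steps lead from $A$ to $B$. The nodes that are removed or inserted are understood to be hidden and to occur in no factor outside these products. With this convention, $A\sim B$ implies $AC\sim BC$.

For $0<t\le1$, real $c$, and $z=\pm1$, put $p_t(c,z)=(1+tcz)/2$. This is positive if $t|c|<1$. Every affine function $F$ satisfies

$$\sum_{z=\pm1}p_t(c,z)\,F(z/t)=F(c). \tag{3}$$

In words, $z/t$ is an unbiased noisy copy of $c$.

**Definition 4.1 (detector).** Let $\xi$ be a pattern of activations on a set $X=\{x_1,\dots,x_n\}$ of non-bias nodes, and let $u$ be a set of at most three further nodes. A *read-out* is a positive function $F(c,u)$ of $c=\pm1$ and $u$. We extend it affinely to all real $c$.

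Choose $1=t_0>t_1>\dots>t_n>0$ with $t_n$ so close to $1$ that $F(\pm1/t_n,u)>0$ for all activations of $u$. Take new hidden nodes $z_1,\dots,z_n$, and put $z_0=1$. The *detector* of $\xi$ with read-out $F$ is

$$\langle\xi;F\rangle=F(z_n/t_n,u)\prod_{i=1}^np_{t_i}(c_i,z_i),\qquad 
c_i=\begin{cases}z_{i-1}/t_{i-1}&\text{if }x_i=\xi_i,\\-1&\text{otherwise.}\end{cases} \tag{4}$$

Different detectors always have different nodes $z_i$. $\square$

The terms of (4) are factors, since $t_i|c_i|<1$. By (3), summing over the $z_i$ gives exactly $F(1,u)$ if $x=\xi$, and $F(-1,u)$ otherwise. For the empty pattern, the detector is the single factor $F(1,u)$.

We write $\xi e$ for the pattern that extends $\xi$ by the value $e$ at one more node $x$. The product of two read-outs is formed at $c=\pm1$ and is then extended affinely.

**Lemma 4.2 (detectors).** *Let $\xi$ be a pattern on $n$ nodes. Each of the following needs $O((n+1)^2)$ steps.*

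*(i) Any two versions of $\langle\xi;F\rangle$, with different $t_i$ or different orders of $X$, are connected by steps.*

*(ii) If $0<t<1$, $F(\pm1/t,u)>0$, and $z$ is a new hidden node, then*
$$\langle\xi;F\rangle\sim\langle\xi;p_t(\cdot,z)\rangle\,F(z/t,u).$$

*(iii) If $|u|\le2$, then $\langle\xi e;F\rangle\sim\langle\xi;F^e\rangle$, where $F^e(c,x,u)$ equals $F(c,u)$ for $x=e$ and $F(-1,u)$ for $x\ne e$.*

*(iv) If $F(c,u)$ and $G(c,u')$ are read-outs with $|u|\le2$ and $|u\cup u'|\le3$, then*
$$\langle\xi;F\rangle\langle\xi;G\rangle\sim\langle\xi;FG\rangle.\qquad\square$$

*Proof.* (i) For $i<n$, the neighbours of $z_i$ are among $z_{i-1},z_{i+1},x_i,x_{i+1}$. By (3), its removal leaves $p_{t_{i+1}}(c,z_{i+1})$. Here $c=z_{i-1}/t_{i-1}$ if both $x_i=\xi_i$ and $x_{i+1}=\xi_{i+1}$, and $c=-1$ otherwise. This factor is symmetric in the two conditions and independent of $t_i$. Two steps can therefore transpose $x_i$ and $x_{i+1}$, or move $t_i$ anywhere in $(t_{i+1},t_{i-1})$.

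To change $t_n$ into $t'\in(t_n,t_{n-1})$, let the chain end in

$$p_{t'}(c_n,z_n)\;p_{t_n}(z_n/t',z)\;F(z/t_n,u).$$

Removing $z$, with neighbours $z_n$ and $u$, gives the version with $t'$. Removing $z_n$ instead, with neighbours $z_{n-1},x_n,z$, gives the version with $t_n$.

Any two admissible sequences $(t_i)$ can now be raised to their componentwise maximum, in the order $i=1,\dots,n$. This takes $O(n)$ steps. Reordering takes $O(n^2)$ steps.

(ii) On the right-hand side, remove $z$, whose neighbours are among $z_n$ and $u$, and use (3).

(iii) Put $x$ last and remove $z_{n+1}$, whose neighbours are among $z_n$, $x$, and $u$. The resulting factor is $F(c_{n+1},u)=F^e(z_n/t_n,x,u)$.

(iv) We use induction on $n$; the case $n=0$ is an identity. Let $\xi=\xi'e$.

First consider the special read-outs $P=p_t(\cdot,z)$ and $Q=p_t(\cdot,z')$. Then $P^e$ and $Q^e$ involve the node sets $\{x,z\}$ and $\{x,z'\}$, so the induction hypothesis applies to them. Together with (iii), it gives

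$$\langle\xi;P\rangle\langle\xi;Q\rangle
\sim\langle\xi';P^e\rangle\langle\xi';Q^e\rangle
\sim\langle\xi';(PQ)^e\rangle
\sim\langle\xi;PQ\rangle .$$

For general $F$ and $G$, choose $t$ close to $1$. Part (ii) and the special case give

$$\langle\xi;F\rangle\langle\xi;G\rangle\sim\langle\xi;PQ\rangle\,F(z/t,u)\,G(z'/t,u').$$

Remove $z$, whose neighbours are among $z_n$, $z'$, and $u$. Then remove $z'$, whose neighbours are now among $z_n$ and $u\cup u'$. There are at most four neighbours in both cases. The resulting factor is the value at $c=z_n/t_n$ of

$$\sum_{z,z'}(PQ)(c,z,z')\,F(z/t,u)\,G(z'/t,u').$$

This expression is affine in $c$. By (3), it equals $F(c,u)G(c,u')$ at $c=\pm1$. It is therefore the extended read-out $FG$.

After one initial reordering, each level of the induction costs $O(n)$ steps, including the adjustment of the $t_i$. ∎

For a positive function $f(u)$, let $\langle\xi\,|\,f\rangle$ be the detector with read-out

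$$F(c,u)=\frac{1-c}2+\frac{1+c}2\,f(u). \tag{5}$$

It contributes $f$ when the pattern $\xi$ is present and $1$ otherwise. Suppose that $f_+$ and $f_-$ depend on at most one node each. Parts (iii) and (iv) then give the *branching relation*

$$\langle\xi{+}\,|\,f_+\rangle\,\langle\xi{-}\,|\,f_-\rangle\sim\langle\xi\,|\,f_x\rangle, \tag{6}$$

where $f_x$ is $f_+$ or $f_-$ according to the activation of the additional node $x$.

The *table* of a positive function $f$ on $\{-1,1\}^X$ is the quartic machine

$$[f]_X=\prod_{\xi\in\{-1,1\}^X}\langle\xi\,|\,f(\xi)\rangle .$$

Its sum over the detector nodes is $f$. The next lemma shows that one can calculate with tables of any size by steps of bounded size.

**Lemma 4.3 (tables).** *Let $|X|=n$. Each of the following needs $O(2^n(n+1)^2)$ steps.*

*(i) If $n\le4$, then $[f]_X\sim f$.*

*(ii) $[f]_X[g]_X\sim[fg]_X$.*

*(iii) If $f$ does not depend on $x\notin X$, then $[f]_X\sim[f]_{X\cup\{x\}}$.*

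*(iv) If $y\notin X$ is hidden and occurs in no other factor, then $[f]_{X\cup\{y\}}\sim[\sum_yf]_X$.* $\square$

*Proof.* (i) In each detector, remove $z_n,\dots,z_1$ in this order. When $z_i$ is reached, its neighbours are among $z_{i-1},x_i,\dots,x_n$. These are at most $n$ nodes, because $z_0$ is a constant.

Part (ii) is Lemma 4.2(iv) for each pattern, and part (iii) is (6).

(iv) Put $f_0(\xi)=f(\xi,-1)$ and $r(\xi)=f(\xi,1)/f_0(\xi)$. Let $y^+$ denote the pattern $y=1$. Lemma 4.2(iv) and (6) give

$$[f]_{X\cup\{y\}}\sim[f_0]_X\prod_\xi\langle y^+\xi\,|\,r(\xi)\rangle. \tag{7}$$

The node $y$ still has exponentially many neighbours. We gather them in a tree.

Choose $\alpha>\beta>0$ such that all values of $r$ lie strictly between $\alpha-\beta$ and $\alpha+\beta$. Write $r=\alpha+\beta\gamma$, so that $|\gamma|<1$, and choose

$$1=\tau_n>\tau_{n-1}>\dots>\tau_0>\beta/\alpha .$$

For every pattern $\eta$ on $x_1,\dots,x_j$, with $0\le j\le n$, take a new hidden node $w_\eta$ and the factor

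$$b_\eta=p_{\tau_j}(d_\eta,w_\eta),\qquad
d_\eta=\begin{cases}\gamma(\eta)&\text{if }j=n,\\ w_{\eta x_{j+1}}/\tau_{j+1}&\text{if }j<n.\end{cases}$$

For $j<n$, the node $x_{j+1}$ thus selects one of $w_{\eta+}$ and $w_{\eta-}$. Every $b_\eta$ is positive and involves at most four nodes. Let $B$ be the product of all $b_\eta$.

We claim that, for $a\ge\alpha$ and for $\zeta$ equal to $y^+$ or to the empty pattern,

$$\prod_\xi\langle\zeta\xi\,|\,a+\beta\gamma(\xi)\rangle\ \sim\ B\,\langle\zeta\,|\,a+\beta w_\emptyset/\tau_0\rangle. \tag{8}$$

All read-outs below are positive, since $a>\beta/\tau_0$. For every $\eta$ of length $j$ we have

$$\langle\zeta\eta\,|\,a+\beta d_\eta\rangle\ \sim\ b_\eta\,\langle\zeta\eta\,|\,a+\beta w_\eta/\tau_j\rangle. \tag{9}$$

Indeed, on the right-hand side the neighbours of $w_\eta$ are the last node of the detector, if any, and the at most three nodes in $d_\eta$. The read-out (5) is affine in $w_\eta/\tau_j$, so removing $w_\eta$ gives the left-hand side by (3). For $j<n$, the branching relation gives

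$$\prod_{e=\pm}\langle\zeta\eta e\,|\,a+\beta w_{\eta e}/\tau_{j+1}\rangle\ \sim\ \langle\zeta\eta\,|\,a+\beta d_\eta\rangle. \tag{10}$$

Apply (9) at level $n$, and then (10) followed by (9) at the levels $n-1,\dots,0$. This proves (8).

Now use (8) in (7), with $\zeta=y^+$ and $a=\alpha$. By Lemma 4.2(iii), the detector of $y^+$ becomes a single factor. It equals $\alpha+\beta w_\emptyset/\tau_0$ for $y=1$ and equals $1$ for $y=-1$. No other factor contains $y$, so we can remove $y$ and obtain

$$[f_0]_X\;B\;(1+\alpha+\beta w_\emptyset/\tau_0).$$

The tree $B$ depends neither on $\zeta$ nor on $a$. We may therefore read (8) backwards, with the empty pattern and $a=1+\alpha$. The result is $[f_0]_X[1+r]_X$, and (ii) turns it into the table of $f_0(1+r)=\sum_yf$. Altogether we have used $O(2^n)$ removals, insertions, and applications of Lemma 4.2. ∎

**Theorem 4.4 (completeness).** *Two Boltzmann machines with the same visible nodes are equivalent if and only if finitely many applications of the five-terminal rule lead from one to the other. If each machine has at most $n$ nodes, then $O(2^nn^4)$ applications suffice, whatever the weights.* $\square$

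*Proof.* Rules preserve equivalence. Conversely, regard two equivalent machines as quartic machines $W$ and $W'$, and multiply one of them by a constant so that both have the same marginal $M$.

By Lemma 4.3(i) and (iii), each of the $O(n^2)$ factors of $W$ can be turned into a table on all non-bias nodes. Extending one node at a time, this costs $O(2^nn^2)$ steps per factor. Multiply these tables by (ii), and sum out the original hidden nodes one after the other by (iv). This shows that $W\sim[M]_{V\setminus\{0\}}$.

The same holds for $W'$, and the two versions of this table are connected by Lemma 4.2(i). Thus $W\sim W'$. Lemma 3.2 translates each step into one application of the five-terminal rule to an ordinary Boltzmann machine. The sequence begins and ends with the given machines, since these are their own pairwise forms. ∎

**Corollary 4.5 (every machine is decimatable).** *The five-terminal rule reduces every closed Boltzmann machine to the trivial machine. If the graph on its $n$ hidden nodes has treewidth at most $k\ge1$, then $O(2^kk^3n)$ applications suffice.* $\square$

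*Proof.* The graph has at most $kn$ edges, and it has an elimination order in which each node has at most $k$ neighbours when its turn comes, fill-in edges included. Turn every edge and every bias weight into a table. For each node $y$ in the order, extend the tables containing $y$ to the union of their node sets, multiply them, and sum out $y$.

No table involves more than $k+1$ nodes. At most $(k+2)n$ tables are processed, at a cost of $O(2^kk^2)$ steps each. Only constants remain, and their product is $Z$. Now apply Lemma 3.2. ∎

## 5 Rules with Fewer Terminals

To prove that a set of rules is incomplete, we need a quantity that these rules preserve although the marginal does not determine it. Three independent copies of a Boltzmann machine can be written as a model with signs and four colours. We continue this model in the number of colours, in the manner of (Fortuin and Kasteleyn 1972; Deligne 2007), and then evaluate it on a configuration that four colours cannot realise.

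**Theorem 5.1 (four terminals do not suffice).** *There are two equivalent Boltzmann machines with five visible nodes, the bias node included, that are not connected by any sequence of four-terminal rules. The gadgets of these rules may be arbitrarily large.* $\square$

*Proof.* Give each node $i$ of a gadget a sign $\sigma_i=\pm1$ and a colour $a_i\in\{1,\dots,q\}$. Fix the signs and colours of the terminals, and sum

$$\exp\Big(\sum_{\{i,j\}}v_{ij}\sigma_i\sigma_j(4\delta_{a_ia_j}-1)\Big) \tag{11}$$

over those of the inner nodes. The result depends only on $q$ and on the *type* $\omega$ of the terminals, by which we mean their signs and their partition into colour classes.

Suppose that $\omega$ has $m$ classes. A partition of all nodes that extends $\omega$ and has $l$ further classes arises from $(q-m)(q-m-1)\cdots(q-m-l+1)$ colourings. For all integers $q\ge m$, the sum is therefore given by one polynomial $\Omega_\omega(q)$. We evaluate this polynomial at $q=4$, even if $m>4$. A machine is treated as a gadget with terminal set $V$.

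*Types with at most four classes.* The vectors

$$e_1=(1,1,1),\quad e_2=(1,-1,-1),\quad e_3=(-1,1,-1),\quad e_4=(-1,-1,1)$$

satisfy $e_a\cdot e_b=4\delta_{ab}-1$, and $\sigma e_a$ runs once through $\{-1,1\}^3$. For $q=4$, the weight (11) thus describes three independent copies of the gadget. If $m\le4$, it follows that

$$\Omega_\omega(4)=M(s^1)M(s^2)M(s^3)>0, \tag{12}$$

where $(s_i^1,s_i^2,s_i^3)=\sigma_ie_{a_i}$ is any realisation of $\omega$.

*Invariance.* Let a four-terminal rule multiply the marginal of a gadget by $\lambda>0$. Every type of its terminals has at most four classes. By (12), all values $\Omega_\omega(4)$ of the gadget are multiplied by $\lambda^3$.

Now consider the polynomial of the whole machine for any visible type. Group its sum according to the type of all nodes other than the inner nodes of the gadget. Each term is the product of a falling factorial in $q$, the weight (11) of the remainder, and a polynomial of the gadget. This decomposition holds for all large $q$, and hence identically. Only the last factor is affected by the rule. The value at $q=4$ is therefore multiplied by $\lambda^3$, and *its sign is invariant*.

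*The two machines.* Let the first machine have one hidden node $y$, joined with weight $1$ to each of the five visible nodes. Let $\omega$ have five colour classes and all signs positive. The node $y$ takes one of the five colours in use or one of the $q-5$ others. Hence

$$\Omega_\omega(q)=10\cosh1+2(q-5)\cosh5,\qquad \Omega_\omega(4)=10\cosh 1-2\cosh 5<0 .$$

For the second machine, remove $y$ by (2) and take a pairwise form. It is equivalent to the first. Each of its hidden nodes is joined to four visible nodes and to nothing else. Its polynomial is thus a product of positive edge factors and polynomials of four-terminal gadgets. By (12), its value at $q=4$ is positive. ∎

It follows that the bound of four neighbours in Definition 3.1 cannot be lowered, since the removal of a node with three neighbours translates into a four-terminal rule.

The invariant just used says nothing about closed machines. One might therefore hope that the star-triangle rule computes every partition sum, once it may be reversed and combined with cancelling edges. Four copies of the machine refute this. The relations (R1)–(R3) below also underlie the quantum isomorphism of Hadamard graphs (Chan and Martin 2024; Gromada 2024).

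**Theorem 5.2 (the star-triangle rule does not decimate $K_{4,4}$).** *Let the graph of a closed Boltzmann machine, the bias node included, be $K_{4,4}$, with arbitrary nonzero weights. No sequence of star-triangle rules in the sense of Definition 2.1 leads to the trivial machine.* $\square$

*Proof.* *A graph function.* Let $D$ be a bipartite multigraph with row and column vertices, and let $H$ be a Hadamard matrix of order $m$. Put

$$h_H(D)=\sum_a\ \prod_{(i,j)\text{ edge of }D}H_{a_ia_j},$$

where every vertex $i$ receives an index $a_i\in\{1,\dots,m\}$. Since $H$ has entries $\pm1$ and orthogonal rows and columns, the following relations hold.

- (R1) Deleting two parallel edges does not change the value.
- (R2) Deleting an isolated vertex divides the value by $m$.
- (R3) Deleting a vertex of degree two and identifying its neighbours divides the value by $m$.

The matrix $H_2=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ gives $2^{\kappa(D)}$, where $\kappa(D)$ is the number of vertices minus the rank modulo two of the biadjacency matrix. Hence $H_4=H_2\otimes H_2$ gives $4^{\kappa(D)}$. Take a Hadamard matrix $H_{12}$ of order $12$ and put

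$$\varphi(D)=3^{-\kappa(D)}h_{H_{12}}(D).$$

The relations for $H_2$ show that $\kappa$ is unchanged in (R1) and drops by one in (R2) and (R3). Thus $\varphi$ satisfies all three relations with $m=4$, just as $h_{H_4}$ does.

The two functions differ at $K_{4,4}$, where $\kappa=7$. For $H=H_{12}$, put $S_{abcd}=\sum_xH_{xa}H_{xb}H_{xc}H_{xd}$. Orthogonality gives $\sum_dS_{abcd}^2=12^2$, so that

$$h_{H_{12}}(K_{4,4})=\sum_{a,b,c,d}S_{abcd}^4\le12^7 .$$

Equality would require the entrywise product of any three columns to be a column up to sign. After changing the signs of rows to make one column constant, the columns and their negatives would form a subgroup of $\{-1,1\}^{12}$ of order $24$. This is impossible, and so $\varphi(K_{4,4})<4^7$.

*Four copies.* The vectors of even parity in $\{-1,1\}^4$ are four orthogonal vectors and their negatives, and so are those of odd parity. A vector is thus specified by a side (row or column), a sign $\sigma$, and an index $a\in\{1,\dots,4\}$. Inner products are $4\sigma\sigma'\delta_{aa'}$ within a side and $2\sigma\sigma'H_{aa'}$ between the sides, for a Hadamard matrix $H$. As all Hadamard matrices of order four agree up to signed permutations, we may take $H=H_4$.

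In four copies of a closed machine, an edge of weight $v$ therefore contributes

$$1+(e^{4v\sigma\sigma'}-1)\,\delta_{aa'}\qquad\text{or}\qquad\cosh2v+\sigma\sigma'\sinh(2v)\,H_{aa'}, \tag{13}$$

according to whether its ends lie on the same side or not. Sum over all nodes, including the bias node, and expand the product. This gives

$$(2Z)^4=\sum_{\pi,\sigma,A}C(\pi,\sigma,A)\;h_{H_4}(D(\pi,A)). \tag{14}$$

Here $\pi$ assigns the sides, $A$ is the set of edges for which the second summand in (13) is chosen, and $C$ is the product of the coefficients. The graph $D(\pi,A)$ arises by contracting the edges of $A$ within a side and keeping those between the sides. Let $\Phi$ be the right-hand side of (14) with $\varphi$ in place of $h_{H_4}$. The definition also makes sense with parallel edges.

*Invariance.* We show that merging parallel edges and applying the star-triangle rule both preserve $\Phi/(2Z)^4$. In either case there are at most three terminals, and each gadget has at most one inner node. Fix the sides and signs of all other nodes, and fix the part of $A$ outside the gadget.

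In each term of the expansion of the gadget, the inner node, if present, is either identified with a terminal or has $d\le3$ edges to terminals. In the latter case, the terms with odd $d$ cancel on summing over its sign, and (R2) or (R3) eliminates it for even $d$. After (R1), the expansion is a linear combination of *reduced diagrams*. Each of these is a partition of the terminals into blocks that lie within one side, together with a simple bipartite graph on the blocks. The reduction is valid in every surrounding graph, and it has the same coefficients for $\varphi$ and for $h_{H_4}$.

Read with $H_4$ as a function of the terminal indices, this linear combination is the product of four values of the marginal of the gadget. That function determines the coefficients, because the reduced diagrams are linearly independent:

- For terminals on one side, they are the products of Kronecker symbols belonging to the partitions. These are independent because three distinct indices are available.
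- For indices $a,a'$ on one side and $b$ on the other, they are $1$, $H_{ab}$, $H_{a'b}$, $H_{ab}H_{a'b}$, $\delta_{aa'}$, and $\delta_{aa'}H_{ab}$. The symmetric matrix $H_4$ has a column with two entries of each sign. So $a\ne a'$ realises all four sign pairs $(H_{ab},H_{a'b})$, and $a=a'$ realises both signs.

Fewer terminals give subfamilies of these. Consequently, if the marginal of the gadget is multiplied by $\lambda$, then both $\Phi$ and $(2Z)^4$ are multiplied by $\lambda^4$.

*Evaluation.* The trivial machine has $\Phi=16=(2Z)^4$. For the given machine, sum over $\sigma$ first. If a vertex of $D(\pi,A)$ has odd degree, reversing the signs of all nodes contracted into it reverses the sign of $C$. Only graphs $D$ with even degrees therefore contribute.

The operations (R1)–(R3) keep all degrees even. They reduce $D$ to the empty graph, in which case $\varphi(D)=h_{H_4}(D)$, unless they reach a simple bipartite graph of minimum degree at least four. Such a graph has at least 8 vertices and 16 edges, and $D$ has at most that many. The exception thus occurs only if $A$ contains all edges and $\pi$ is one of the two bipartitions of $K_{4,4}$. It follows that

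$$\Phi-(2Z)^4=2\cdot2^8\,\big(\varphi(K_{4,4})-4^7\big)\prod_{\{i,j\}\text{ edge}}\sinh(2v_{ij})\ne0 .$$

Hence the invariant $\Phi/(2Z)^4$ distinguishes the machine from the trivial one. ∎

## 6 Discussion

We have determined how local the exact transformations of bipolar Boltzmann machines are. *Rules with $k$ terminals generate all of them if and only if $k\ge5$*, and for $k=5$ the single rule (2) is enough. Any quantity that this rule preserves is therefore a function of the visible distribution. The limit of three neighbours found by (Rüger 1997) concerns the replacement of one node by edges. It disappears once a bounded number of hidden nodes may be exchanged in both directions.

Completeness does not make inference easy. The bound of Corollary 4.5 has the same exponential dependence on treewidth as the junction tree algorithm (Lauritzen and Spiegelhalter 1988). What the theorem supplies is one calculus that contains both elimination and star-triangle reduction, and in which every other exact transformation has a derivation. Which families of machines have short derivations is a natural next question.

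Two further questions are left open. Theorem 5.1 concerns machines with visible nodes, and we do not know whether four-terminal rules of bounded size reduce every closed machine. Moreover, our derivations use negative weights even if the given machines have none. It remains to be seen whether ferromagnetic machines have a complete set of local rules of their own.

## References

Backens, M. and A. Kissinger (2019). ZH: A complete graphical calculus for quantum computations involving classical non-linearity. *Electronic Proceedings in Theoretical Computer Science 287*, 23–42.

Chan, A. and W. J. Martin (2024). Quantum isomorphism of graphs from association schemes. *Journal of Combinatorial Theory B 164*, 340–363.

Colin de Verdière, Y., I. Gitler, and D. Vertigan (1996). Réseaux électriques planaires II. *Commentarii Mathematici Helvetici 71*, 144–167.

Curtis, E. B., D. Ingerman, and J. A. Morrow (1998). Circular planar graphs and resistor networks. *Linear Algebra and its Applications 283*, 115–150.

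Deligne, P. (2007). La catégorie des représentations du groupe symétrique $S_t$, lorsque $t$ n'est pas un entier naturel. In *Algebraic Groups and Homogeneous Spaces*, pp. 209–273. Tata Institute of Fundamental Research.

Farguell, E., F. Mazzanti, and E. Gómez-Ramírez (2008). Boltzmann machines reduction by high-order decimation. *IEEE Transactions on Neural Networks 19*(10), 1816–1821.

Fisher, M. E. (1959). Transformations of Ising models. *Physical Review 113*, 969–981.

Fortuin, C. M. and P. W. Kasteleyn (1972). On the random-cluster model I. *Physica 57*, 536–564.

Galashin, P. and P. Pylyavskyy (2020). Ising model and the positive orthogonal Grassmannian. *Duke Mathematical Journal 169*(10), 1877–1942.

Gromada, D. (2024). Quantum symmetries of Hadamard matrices. arXiv:2210.02047.

Jeandel, E., S. Perdrix, and R. Vilmart (2018). A complete axiomatisation of the ZX-calculus for Clifford+T quantum mechanics. In *Proceedings of LICS 2018*, pp. 559–568.

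Lauritzen, S. L. and D. J. Spiegelhalter (1988). Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society B 50*, 157–224.

Onsager, L. (1944). Crystal statistics. I. A two-dimensional model with an order-disorder transition. *Physical Review 65*, 117–149.

Piedeleu, R., M. Torres-Ruiz, A. Silva, and F. Zanasi (2025). A complete axiomatisation of equivalence for discrete probabilistic programming. In *Proceedings of ESOP 2025*. arXiv:2408.14701.

Rüger, S. M. (1997). Efficient inference and learning in decimatable Boltzmann machines. Technical Report 97-5, Fachbereich Informatik der Technischen Universität Berlin.

Saul, L. K. and M. I. Jordan (1994). Learning in Boltzmann trees. *Neural Computation 6*(6), 1174–1184.

Temme, K., S. Bravyi, and J. M. Gambetta (2017). Error mitigation for short-depth quantum circuits. *Physical Review Letters 119*, 180509.

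Warner, S. L. (1965). Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association 60*, 63–69.

Yoshioka, N., Y. Akagi, and H. Katsura (2019). Transforming generalized Ising models into Boltzmann machines. *Physical Review E 99*, 032113.
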